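# LANCE: Exact Gradient Inversion of Batches Exponentially Larger Than the Layer Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server sees gradients in place of client data. The SPEAR attack showed that an honest-but-curious server can nevertheless reconstruct a batch of $b$ inputs exactly from the gradient of one ReLU layer. Its guarantee needs time exponential in $b$ and about $2b$ neurons. We propose LANCE, *an exact attack that runs in polynomial time and needs only $O(\log b)$ neurons*. It applies to digital inputs, such as 8-bit images, and reads polynomially many bits of each gradient entry. In SPEAR's random model, it recovers every digital batch in general position from a layer of width $m$ and input dimension $n$ once $m\ge(2+\varepsilon)\log_{4/3}b$ and $b\le(2-\varepsilon)(n+1)$. We show that both constants are optimal. Finally, we remove the random model and prove guarantees for trained networks, for networks of any depth at initialization, and for layers without ReLU sparsity.

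## 1 Introduction

**Federated Learning** lets clients train a joint model by sending gradients to a server while their data stays local. Its privacy depends on how much these gradients reveal.

**Gradient Inversion Attacks** A single input can be read off the gradient of a linear layer [1]. Dimitrov, Baader, Müller and Vechev [2] extended exact recovery to batches with SPEAR. They model the pre-activation gradients as i.i.d. and zero with probability $1/2$, and show that sampling about $2^{b-1}\ln b$ submatrices recovers the batch. Later attacks are faster in experiments [3, 4]. All of them need at least as many neurons as inputs, because they either factor a gradient of rank $b$ or use up one neuron per recovered input.

**This Work: Exact Reconstruction beyond the Rank Barrier** We remove the exponential running time and the restriction $b\le m$ together. We use one additional property of the data: its coordinates are multiples of $1/K$ for a known integer $K$. This holds with $K=255$ for 8-bit images, and our costs depend only on $\log K$. Some such assumption is necessary, as real-valued batches with $b>m$ cannot be recovered in this model (Theorem 5.3).

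| | SPEAR [2] | LANCE |
|---|---|---|
| Time | exponential in $b$ | polynomial |
| Width $m$ | at least $(2-o(1))b$ | $(2+\varepsilon)\log_{4/3}b$ |
| Batch size $b$ | at most $n$ | up to $(2-\varepsilon)(n+1)$ |
| Inputs | real | digital |
| Gradient precision in the analysis | exact | $O(b^2\log(bK))$ bits |

*Table 1: Guarantees in the random model of [2], from the gradient of one layer.*

**Main Contributions:**

- A deterministic polynomial-time attack that exactly recovers batches exponentially larger than the width in SPEAR's model (Theorem 5.1 and Corollary 5.2).
- Matching lower bounds on the width and the input dimension, valid for unbounded attackers (Theorem 5.3).
- Guarantees without the i.i.d. model, for arbitrary trained weights, for Gaussian initialization, and for dense gradients (Section 6).

## 2 Method Overview

**Setting** A linear layer with weights $W\in\mathbb R^{m\times n}$ and bias $\mathbf b$ maps inputs $x_1,\dots,x_b$, with $b\ge2$, to $z_i=Wx_i+\mathbf b$. It is followed by $y_i=\mathrm{ReLU}(z_i)$. These vectors form the columns of $Z,Y\in\mathbb R^{m\times b}$. We write $\mathcal L$ for the loss, $D=\partial\mathcal L/\partial Z$, and $S_j\subseteq[b]$ for the set of inputs that activate neuron $j$.

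The batch is *$K$-digital* if every $x_i$ lies in $[-1,1]^n\cap K^{-1}\mathbb Z^n$. We then put $N=n+1$ and
$$\xi_i=K(x_i,1)\in\mathbb Z^N,\qquad V(T)=\operatorname{span}\{\xi_i:i\in T\},\qquad V_j=V(S_j).$$
A set $T\subseteq[b]$ is *independent* if the vectors $\xi_i$, $i\in T$, are linearly independent. The batch is in *general position* if every set of size at most $N$ is independent. SPEAR's full-rank assumption on the inputs implies that $[b]$ is independent.

The attacker knows $b$ and $K$, and observes
$$G=K\Big(\tfrac{\partial\mathcal L}{\partial W}\ \Big|\ \tfrac{\partial\mathcal L}{\partial\mathbf b}\Big)$$
*with precision $p$*. This means that it receives an integer matrix $\hat G$ whose entries are within $1$ of those of $2^pG$. The errors may be adversarial. The goal is to output the set $\{x_1,\dots,x_b\}$. Polynomial time means a number of bit operations polynomial in $b$, $\log K$ and the length of $\hat G$.

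**The Random Model** Following [2, Lemma 5.1], the *random model* takes $D_{ji}=\zeta_{ji}|\nu_{ji}|$ with independent $\zeta_{ji}\sim\mathrm{Bernoulli}(1/2)$ and $\nu_{ji}\sim\mathcal N(0,1)$, and $S_j=\{i:\zeta_{ji}=1\}$. A different variance only rescales $G$.

**Neuron Subspaces** Row $j$ of $G$ is one vector in $V_j$. Since $V_j$ is spanned by integer vectors, it is cut out by integer equations. For generic coefficients, the row nearly satisfies no other small integer equation. Lattice reduction therefore recovers all of $V_j$ from this one row (Section 3).

**Isolating Inputs** Intersecting the subspaces of the neurons activated by $x_i$ leaves the line through $\xi_i$. We find these intersections greedily, without knowing the activation pattern. When $b>N$, intersections also contain spurious directions, and we show that a constant number of neurons removes them (Section 4).

## 3 Gradient Inversion via Integrality and Sparsity

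This section shows how to recover $V_j$. We prove this central step here and defer the other proofs to Appendix B.

### 3.1 Row-Wise Representation of the Gradient

By the chain rule [2, Theorems 3.1 and 3.4], and since $D_{ji}=0$ for $i\notin S_j$, row $j$ of $G$ is
$$g_j=\sum_{i\in S_j}D_{ji}\,\xi_i. \tag{1}$$
We need its coefficients to have no approximate integer relation.

**Definition 3.1.** A vector $a\in\mathbb R^s$ is *$(H,\gamma)$-generic* if $|\langle c,a\rangle|\ge\gamma$ for every $c\in\mathbb Z^s$ with $0<\|c\|_\infty\le H$.

### 3.2 Recovering a Subspace from One Row

We use the LLL algorithm [5]. Given a basis of an integer lattice of rank $r$, it finds in polynomial time a nonzero lattice vector at most $2^{(r-1)/2}$ times as long as a shortest one. Set
$$M=(b+1)(bK)^b,\qquad R=2^bM,\qquad H=(b+1)RK,$$
so that $\log H=O(b\log(bK))$.

**Theorem 3.2.** *Let $B\in\mathbb Z^{N\times s}$, with $s\le b$, have entries of absolute value at most $K$. Let $a$ be $(H,\gamma)$-generic, and let $2^p\gamma>2H$. A deterministic polynomial-time procedure* SPAN *computes the column space of $B$ from $b$, $K$ and any $\hat g\in\mathbb Z^N$ with $\|\hat g-2^pBa\|_\infty\le1$.*

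*Proof.* We process the coordinates $l=1,\dots,N$ in order. We maintain a set $I$, initially empty, such that the rows $B_I$ are a basis for the span of the rows processed so far. In particular, $|I|\le b$. At coordinate $l$, put $I'=I\cup\{l\}$ and run LLL on
$$\big\{(u,\langle u,\hat g_{I'}\rangle):u\in\mathbb Z^{I'}\big\}.$$

*If the rows $B_{I'}$ are dependent, the output has norm at most $R$.* By Cramer's rule, there is a nonzero integer $u$ with $u^\top B_{I'}=0$ whose entries are signed minors of order $|I|$. Each is at most $(bK)^b$ in absolute value, so $\|u\|_1\le M$. Also $|\langle u,\hat g_{I'}\rangle|\le\|u\|_1$. The output thus has norm at most $2^{b/2}\sqrt2M\le R$.

*If the output has norm at most $R$, its first part $u$ satisfies $u^\top B_{I'}=0$.* We have $\|u\|_1\le(b+1)R$. The integer vector $c=B_{I'}^\top u$ therefore has $\|c\|_\infty\le H$, and
$$2^p|\langle c,a\rangle|\le|\langle u,\hat g_{I'}\rangle|+\|u\|_1\le(b+2)R\le2H<2^p\gamma.$$
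Genericity forces $c=0$.

If the output is longer than $R$, we add $l$ to $I$. Otherwise we record $u$, padded with zeros. In that case $u_l\ne0$, because the rows $B_I$ are independent. Both cases preserve the invariant.

At the end we have recorded $N-\operatorname{rank}B$ vectors of $\ker B^\top$. Their last nonzero coordinates are in different positions, so they form a basis of this kernel. We return its orthogonal complement. ∎

By (1), SPAN returns $V_j$ whenever $(D_{ji})_{i\in S_j}$ is $(H,\gamma)$-generic and $2^p\gamma>2H$.

## 4 Efficient Isolation of Inputs

We now pass from the subspaces $V_j$ to the inputs.

### 4.1 Greedy Intersection

**Definition 4.1.** The layer *separates* the batch if for all $i\ne k$ some neuron $j$ has $i\in S_j$ and $k\notin S_j$.

When $S_j$ is the support of row $j$ of $D$, this condition is weaker than SPEAR's. For each $k$, [2, Theorem 3.3] needs $b-1$ rows of $D$ that vanish in column $k$ and have rank $b-1$. Every other column must then be nonzero in one of those rows.

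The procedure ISOLATE$(U)$ starts from $F=\{0\}$ and repeats the following steps until $F=U$.

1. Set $E\leftarrow U$.
2. For $j=1,\dots,m$: if $E\cap V_j\not\subseteq F$, set $E\leftarrow E\cap V_j$.
3. Output the vector $x$ with $(x,1)\in E$, and set $F\leftarrow F+E$.

**Lemma 4.2.** *Suppose that the layer separates the batch and that $T\cup S_j$ is independent for every $j$. Then* ISOLATE$(V(T))$ *outputs exactly $\{x_i:i\in T\}$, in polynomial time.*

### 4.2 Removing Spurious Directions

If $[b]$ is independent, Lemma 4.2 with $T=[b]$ completes the attack. Otherwise $V_j\cap V_k$ can be much larger than $V(S_j\cap S_k)$. The next lemma shows that this excess disappears quickly. It needs neither randomness of the inputs nor a bound on their condition number.

**Lemma 4.3.** *Let $0<\varepsilon\le1/2$. Fix a batch in which every set of size at most $(1/2+\varepsilon)b$ is independent, and put*
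$$t(\varepsilon)=\lceil\log_2(8/\varepsilon)\rceil+\lceil16/\varepsilon^2\rceil.$$
*Let $J$ be a fixed set of $t=t(\varepsilon)$ neurons, and let $T_J=\bigcap_{j\in J}S_j$. In the random model, with probability at least $1-3t\,e^{-\varepsilon^2b/64}$,*
$$\bigcap_{j\in J}V_j=V(T_J),\qquad |T_J|\le\frac{\varepsilon b}4,\qquad |S_j|\le\frac{(1+\varepsilon)b}2\quad(j\in J).$$

## 5 Final Algorithm and Complexity Analysis

### 5.1 Final Algorithm

> **Algorithm 1:** LANCE$(\hat G,b,K,t)$
>
> 1. Compute $V_j\leftarrow$ SPAN$(\hat g_j)$ for each row $\hat g_j$ of $\hat G$.
> 2. If $t=0$, return ISOLATE$(V_1+\dots+V_m)$.
> 3. Otherwise, return the union of the outputs of ISOLATE$(\bigcap_{j\in J}V_j)$ over all $J\subseteq[m]$ with $|J|=t$.

Subspaces are stored in reduced row echelon form over $\mathbb Q$. The algorithm aborts if a step is undefined or its time bound is exceeded. It uses neither the weights nor the labels.

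### 5.2 Analysis

**Failure Probability and Running Time** Our main theorem replaces the exponential sample count and the failure bound of [2, Lemmas 5.2 and 5.3].

**Theorem 5.1.** *Fix a $K$-digital batch and $\delta\in(0,1)$. In the random model, let the precision satisfy*
$$p>\log_2\frac{4mH(2H+1)^b}{\delta},$$
*where the right side is $O(b^2\log(bK)+\log(m/\delta))$.*

*(a) If $[b]$ is independent, LANCE with $t=0$ runs in polynomial time and recovers the batch except with probability at most*
$$b^2(3/4)^m+\delta.$$

*(b) If the batch satisfies the hypothesis of Lemma 4.3 and $t=t(\varepsilon)\le m$, LANCE runs in $\binom mt$ times polynomial time and recovers the batch except with probability at most*
$$b^2(3/4)^m+\delta+m^t\big(b\,2^{-m}+3t\,e^{-\varepsilon^2b/64}\big).$$

**Corollary 5.2.** *Fix $\varepsilon\in(0,1)$ and suppose that*
$$m\ge(2+\varepsilon)\log_{4/3}b\qquad\text{and}\qquad b\le(2-\varepsilon)(n+1).$$
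*In the random model, every $K$-digital batch in general position is recovered in polynomial time from precision $O(b^2\log(bK))$, with probability $1-o(1)$ as $b\to\infty$.*

At this width the gradient has only $O(n\log b)$ entries, while the batch has $nb$ coordinates. The low-order bits of the entries carry the difference.

**Optimality** No attack that works for all $K$ can improve either constant. The restriction to digital inputs cannot be dropped either.

**Theorem 5.3.** *Fix $\varepsilon\in(0,1)$ and let $b\to\infty$. In each case below there is a distribution on batches in general position, independent of $D$, for which every estimator succeeds with probability $o(1)$ in the random model. This holds even if the estimator is given the exact gradient and the sets $S_j$.*

*(a) $m\le(2-\varepsilon)\log_{4/3}b$, with digital batches.*

*(b) $b\ge(2+\varepsilon)(n+1)$ and $m=e^{o(b)}$, with digital batches.*

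*(c) $m<b$, with real-valued batches.*

*In (a) and (b), the denominator $K$ depends on $b,m,n$ and is known to the estimator.*

## 6 Guarantees for Actual Networks

The entries of $D$ in an actual network are not independent. For an independent batch, LANCE needs only separation and genericity, so we can analyze it without that assumption.

### 6.1 Trained Networks

Let the ReLU layer be followed by any network that acts on each example separately and is differentiable at $y_1,\dots,y_b$. Write its logits as $f_1+\beta,f_2,\dots,f_C$, where $C\ge2$ and $\beta$ is the output bias of the first class. Let $\mathcal L$ be the summed softmax cross-entropy, with arbitrary labels. Define
$$\phi_i=f_1(y_i)-\ln\sum_{r\ge2}e^{f_r(y_i)},\qquad \rho_i=e^{-\phi_i},\qquad \kappa_{ji}=\frac{\partial\phi_i}{\partial Y_{ji}}.$$
For $\Lambda\ge2$, consider the conditions
$$\Lambda^{-1}\le\rho_i\le\Lambda,\qquad|\rho_i-\rho_k|\ge\Lambda^{-1}\quad(i\ne k), \tag{2}$$
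$$|\kappa_{ji}|\ge\Lambda^{-1}\quad(i\in S_j). \tag{3}$$
They hold for some $\Lambda$ whenever the inputs get distinct predicted probabilities for the first class and the derivatives in (3) are nonzero. Only $\log\Lambda$ enters the cost.

**Theorem 6.1.** *Fix all parameters except $\beta$. Fix a $K$-digital batch such that $[b]$ is independent, the layer separates the batch, and (2) and (3) hold. Let $\delta\in(0,1)$. For all $\beta\in[-\ln\Lambda,\ln\Lambda]$ outside a set of Lebesgue measure at most $\delta$, LANCE with $t=0$ recovers the batch in polynomial time from precision*
$$p=O\big(b^3\log(bK)+b\log(m\Lambda/\delta)\big).$$

One generic parameter thus replaces the $mb$ independent variables of the random model. The reason is that the entries of $D$ are rational functions of $e^\beta$, with a different pole for each input.

### 6.2 Networks at Initialization

At Gaussian initialization, all hypotheses on the network can be verified.

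**Corollary 6.2.** *Consider a fully connected ReLU network with $d\ge1$ hidden layers of width $m$. Let all weights and biases be independent, with law $\mathcal N(0,2/k)$ in a layer of fan-in $k$. Fix a $K$-digital batch whose vectors $\xi_i$ are linearly independent and have pairwise angles at least $\theta$. If*
$$m\ge\frac{2\pi}{\theta}\ln\frac{4b^2d}{\delta},$$
*then with probability at least $1-\delta$, LANCE recovers the batch from the first-layer gradient in polynomial time. The required precision is polynomial in $b,d,C,\log(mnK)$ and $1/\delta$.*

### 6.3 Layers without ReLU Sparsity

For piecewise linear binary classifiers, sparsity is unnecessary. Take $C=2$ and drop the requirement that a ReLU follows the attacked layer, so that $\phi_i$ is the logit difference as a function of $z_i$. Assume that
$$h_i:=K\,\frac{\partial\phi_i}{\partial z_i}\in\mathbb Z^m,\qquad\|h_i\|_\infty\le K^2. \tag{4}$$
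Networks with rational parameters built from linear maps, leaky ReLUs and max-pooling satisfy (4) away from their kinks, after $K$ is replaced by a suitable multiple.

**Theorem 6.3.** *Fix a $K$-digital batch satisfying (2) and (4). Suppose that one of the families $(\xi_i)$ and $(h_i)$ is linearly independent and the other is pairwise linearly independent. For all $\beta\in[-\ln\Lambda,\ln\Lambda]$ outside a set of measure at most $\delta$, the batch can be recovered in deterministic polynomial time from precision $O(b^3\log(bK)+b\log(\Lambda/\delta))$.*

When the $\xi_i$ are independent, this allows an attacked layer of width $m=2$. When the $h_i$ are independent, it allows arbitrary distinct inputs, with no relation between $b$ and $n$.

## 7 Related Work

**Gradient Inversion Attacks** SPEAR [2] supplies our setting, the random model and the representation (1). SPEAR++ [3] replaces its search by dictionary learning and reconstructs, for example, a batch of 210 images at width 4000. Shariati and Alambardar Meybodi [4] repeatedly subtract inputs that are alone in activating a neuron. Both methods need $b\le m$. Wang, Lee and Lei [6] prove approximate recovery by tensor decomposition for $b\le\tilde O(n^{1/4})$ and width $\tilde\Omega(n)$. Discreteness of the data has been used before to test candidate tokens [7] and to recognize isolated inputs [8].

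**Lattice Attacks** The closest work in technique is that of Li et al. [9], who cast gradient inversion as a hidden subset sum problem. Yu et al. [10] take a related approach to decentralized aggregation. Li et al. simplify $D$ to a binary matrix and search for relations among neurons, which requires $m>b$. We allow real coefficients and search for relations among input coordinates, one neuron at a time.

Theorem 3.2 adapts known ideas: integer relation finding [5, 11] and the orthogonal lattice method of Nguyen and Stern [12], developed further in [13]. The principle that high precision can replace samples for discrete unknowns appears in regression in the work of Gamarnik, Kızıldağ and Zadik [14].

**Dictionary Learning** Polynomial-time guarantees for complete real dictionaries [15, 16] need at least as many samples as atoms, which here means $m\ge b$. Novikov and White [17] introduced the strategy of estimating the subspace behind each sample and intersecting these subspaces. They use a spectral estimate built from many samples, for random dictionaries at sublinear sparsity. We follow their two-stage plan, but obtain each subspace exactly from one sample, and Lemma 4.3 treats fixed dictionaries at sparsity $b/2$. The last step in the proof of Theorem 6.3 is an instance of the adjoint algebra method for decomposing vector spaces [18].

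## 8 Limitations

Our results are theoretical, and we report no experiments. They concern digital inputs and do not speed up SPEAR on arbitrary real ones. For a fixed $K$, we do not claim that the constants in Corollary 5.2 are optimal.

The required precision is far beyond standard floating point, so the guarantees do not cover float32 gradients or differentially private noise. Polynomial precision is unavoidable at logarithmic width. To see this, let $n\ge2b$ and fix $D$ with entries bounded by $\Delta\ge1$. The rounded matrix $2^pG$ takes at most $(2^{p+1}bK\Delta+3)^{mN}$ values. There are $(2K+1)^{b(n-b)}$ batches whose first $b$ coordinates form an identity matrix. Recovering half of them requires
$$p\ge\Omega\big(b\log(2K+1)/m\big)-O(\log(bK\Delta)).$$
A polynomial gap remains between this bound and Theorem 5.1.

## 9 Conclusion

For digital data, exact gradient inversion needs neither exponential time nor a gradient of rank $b$. In SPEAR's model, one polynomial-time algorithm reaches the information-theoretic limits in both width and input dimension. Large or securely aggregated batches therefore do not by themselves make inversion hard. In the regime studied here, a privacy argument must also account for rounding or noise.

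## A Broader Impact

The attack needs far more precision than deployed systems transmit, so its immediate potential for misuse is small. Its main use is in assessing privacy arguments: comparing the batch size with the width, the rank or the number of parameters does not establish privacy.

## B Deferred Proofs

### B.1 Proof of Lemma 4.2

For $T'\subseteq T$, independence of $T\cup S_j$ gives $V(T')\cap V_j=V(T'\cap S_j)$.

Suppose that $F=V(T_0)$ with $T_0\subsetneq T$ at the start of a round. Throughout the round, $E=V(T')$ for a decreasing set $T'\subseteq T$ with $T'\not\subseteq T_0$. Choose $i$ in the final set $T'\setminus T_0$. Then $\xi_i\in E\setminus F$ during the whole round, so every neuron $j$ with $i\in S_j$ passed the test in step 2. By separation,
$$T'\subseteq\bigcap_{j:\,i\in S_j}S_j=\{i\}.$$
The round therefore outputs the new input $x_i$ and replaces $T_0$ by $T_0\cup\{i\}$. The procedure stops after $|T|$ rounds.

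Every subspace that occurs is spanned by some of the $\xi_i$. The entries of its reduced row echelon basis are ratios of minors of order at most $b$, so they have polynomial length. ∎

### B.2 Proof of Lemma 4.3

Number the neurons of $J$ as $1,\dots,t$. Put $\eta=\varepsilon/4$ and $t_0=\lceil\log_2(2/\eta)\rceil$, so that $t=t_0+\lceil\eta^{-2}\rceil$. All sets of size at most $(1/2+4\eta)b$ are independent. Define
$$T_\ell=\bigcap_{j\le\ell}S_j,\qquad U_\ell=\bigcap_{j\le\ell}V_j\supseteq V(T_\ell),\qquad e_\ell=\dim U_\ell-\dim V(T_\ell).$$

Generate each $S_j$ in two stages. First form $S_j^+$ by including each index independently with probability $1/2+\eta$. Then delete each of its elements independently with probability $q=\eta/(1/2+\eta)\ge\eta$.

By Hoeffding's inequality, each bound $|S_j^+|\le(1/2+2\eta)b$ fails with probability at most $e^{-2\eta^2b}$. Since $\mathbb E|T_{t_0}|\le\eta b/2$, the bound $|T_{t_0}|\le\eta b$ fails with probability at most $e^{-\eta^2b/2}$.

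Fix $\ell$ with $t_0\le\ell<t$. Condition on both stages for the neurons $1,\dots,\ell$ and on $S^+=S^+_{\ell+1}$. Assume that the size bounds determined by this information hold. Write $T=T_\ell$ and $S=S_{\ell+1}$, and put
$$E=U_\ell\cap V(S^+\setminus T).$$

*The new excess lies in $E$.* The set $S^+\cup T$ has size at most $(1/2+3\eta)b$ and is independent. Hence $E\cap V(T)=\{0\}$, and $\dim E\le e_\ell$. Any $u\in U_\ell\cap V(S)$ splits into a part in $V(S\cap T)\subseteq U_\ell$ and a part in $V(S\setminus T)$. The second part then lies in $U_\ell$ as well. Thus
$$U_{\ell+1}=V(T_{\ell+1})\oplus\big(E\cap V(S\setminus T)\big).$$
Represent $E$ in the coordinates given by $(\xi_i)_{i\in S^+\setminus T}$. Then $e_{\ell+1}$ is the dimension of the subspace of $E$ that vanishes on all deleted coordinates.

*Every nonzero $u\in E$ has more than $2\eta b$ nonzero coordinates.* Suppose that its support $A$ has size at most $2\eta b$. For each $j\le\ell$, the set $A\cup S_j$ is independent. Since $u\in V(S_j)$, this forces $A\subseteq S_j$. Hence $A\subseteq T$, which contradicts $\emptyset\ne A\subseteq S^+\setminus T$.

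*Deletions remove many dimensions.* Reveal the deletion decisions one at a time. Maintain the subspace $E'\subseteq E$ that vanishes on the coordinates found to be deleted so far. As long as $E'\ne\{0\}$ and fewer than $2\eta b$ coordinates have been revealed, the support bound provides an unrevealed coordinate that is not identically zero on $E'$. Reveal that coordinate. With probability $q$ it is deleted, and then $\dim E'$ drops by one.

Pad the process with independent trials if $E'$ becomes zero early. This gives
$$e_{\ell+1}\le\max(0,e_\ell-Q),\qquad Q\sim\mathrm{Binomial}(\lceil2\eta b\rceil,q).$$
We have $\mathbb EQ\ge2\eta^2b$. The Chernoff bound $\Pr(Q\le\mathbb EQ/2)\le e^{-\mathbb EQ/8}$ shows that $Q\ge\eta^2b$ except with probability $e^{-\eta^2b/4}$.

Since $e_{t_0}\le b$, the $\lceil\eta^{-2}\rceil$ steps give $e_t=0$ unless one of the exceptional events occurs. Their total probability is at most $(2t+1)e^{-\eta^2b/4}\le3t\,e^{-\varepsilon^2b/64}$. ∎

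### B.3 Proofs of Theorem 5.1 and Corollary 5.2

Put $\gamma=\delta/(2m(2H+1)^b)$, so that $2^p\gamma>2H$. Condition on the sets $S_j$. The nonzero entries of $D$ are independent and have densities bounded by $1$. For a nonzero $c\in\mathbb Z^{S_j}$, choose $i$ with $c_i\ne0$ and condition on all entries other than $D_{ji}$. This gives
$$\Pr\Big(\Big|\sum_{k\in S_j}c_kD_{jk}\Big|<\gamma\Big)\le2\gamma.$$
By a union bound over $j$ and $c$, all vectors $(D_{ji})_{i\in S_j}$ are $(H,\gamma)$-generic except with probability $\delta$. Theorem 3.2 then yields every $V_j$.

A neuron has $i\in S_j$ and $k\notin S_j$ with probability $1/4$. Separation therefore fails with probability at most $b^2(3/4)^m$.

*(a)* Under separation, every input activates some neuron, so $\sum_jV_j=V([b])$. Apply Lemma 4.2 with $T=[b]$.

*(b)* The conclusion of Lemma 4.3 holds for all $J$ of size $t$, except with probability $3t\,m^te^{-\varepsilon^2b/64}$. Every neuron belongs to some such $J$. Thus $|T_J\cup S_j|\le(1/2+\varepsilon)b$ for all $J$ and all $j\in[m]$. By Lemma 4.2, the call for $J$ outputs exactly the inputs indexed by $T_J$.

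An input belongs to some $T_J$ if it activates at least $t$ neurons. The probability that some input fails to do so is at most
$$b\,2^{-m}\sum_{k<t}\binom mk\le b\,2^{-m}m^t.$$
Each initial intersection is the solution space of one linear system of polynomial size, which gives the running time.

For Corollary 5.2, keep only the first $m_0=\lceil(2+\varepsilon)\log_{4/3}b\rceil$ rows and take $\delta=1/b$. Since $N\ge b/(2-\varepsilon)\ge(1/2+\varepsilon/4)b$, part (b) applies with the constant $t=t(\varepsilon/4)$ once $b$ is large. We have $b^2(3/4)^{m_0}\le b^{-\varepsilon}$ and $2^{-m_0}\le b^{-2}$, while $m_0^t$ is polylogarithmic in $b$. Hence the failure probability tends to zero and the time is polynomial. ∎

### B.4 Proof of Theorem 5.3

We work with the unscaled gradient $G_0=\sum_id_i\bar x_i^\top$, where $d_i$ is column $i$ of $D$ and $\bar x_i=(x_i,1)$. We use two elementary facts.

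1. If a random vector $a$ has a density, the law of $La$ depends continuously on the invertible matrix $L$ in total variation. This follows by approximating the density in $L^1$ by a continuous function of compact support.
2. Suppose that $b$ equally likely hypotheses have observation laws within total variation $1/b$ of a common law. Then any estimator is correct with probability at most $2/b$.

*(a)* Let $A_i=\{j:i\in S_j\}$. Fix disjoint sets $P,P'\subseteq[b]$ of size $h=\lfloor b/2\rfloor$. We first show that with probability $1-o(1)$, some $(i,k)\in P\times P'$ has $A_i\subseteq A_k$.

Adding neurons can only destroy such pairs. We may thus prove this for $m=3\ell$, where $\ell=\lceil\frac{2-\varepsilon}3\log_{4/3}b\rceil$. Count the pairs with $A_i\subseteq A_k$, $|A_i|=\ell$ and $|A_k|=2\ell$. Each pair qualifies with probability
$$\pi_2=\frac{(3\ell)!}{(\ell!)^3}\,4^{-3\ell}=\Theta(1/\ell)\,(3/4)^{3\ell},$$
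so $h^2\pi_2=\Omega(b^\varepsilon/\log b)\to\infty$.

Let $\pi_1=\binom{3\ell}{\ell}2^{-3\ell}$, which equals both $\Pr(|A_i|=\ell)$ and $\Pr(|A_k|=2\ell)$. Then $\pi_2\le\pi_1^2$, so $h\pi_1\to\infty$. Disjoint pairs are independent. By symmetry, two distinct pairs sharing an index both qualify with probability $\pi_2^2/\pi_1$. Chebyshev's inequality bounds the probability that no pair qualifies by
$$\frac1{h^2\pi_2}+\frac2{h\pi_1}=o(1).$$

Now fix rational vectors $u_1,\dots,u_b\in[-1,1]^n\times\{1\}$ in general position. Draw $\omega_{ik}\in[b]$ independently and uniformly for $(i,k)\in P\times P'$. For a small rational $\eta>0$, set $\bar x_i=u_i$ for $i\notin P$, and
$$\bar x_i=\frac1{\lambda_i}\Big(u_i+\eta\sum_{k\in P'}\omega_{ik}u_k\Big),\qquad\lambda_i=1+\eta\sum_{k\in P'}\omega_{ik}\qquad(i\in P).$$
These finitely many batches lie in the cube and have a common denominator $K$. They are in general position for small $\eta$.

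Condition on the sets $S_j$ and choose a pair $(i,k)\in P\times P'$ with $A_i\subseteq A_k$. Reveal to the estimator every $\omega$ except $\omega_{ik}$, and every column of $D$ except $d_i$ and $d_k$. The vector $v=u_i+\eta\sum_{k'\ne k}\omega_{ik'}u_{k'}$ is now known. The unknown part of $G_0$ is
$$\frac{d_i}{\lambda_i}\,v^\top+\Big(d_k+\frac{\eta\,\omega_{ik}}{\lambda_i}d_i\Big)u_k^\top.$$
It is a known function of the pair $(d_i/\lambda_i,\ d_k+\eta\omega_{ik}d_i/\lambda_i)$.

Because $A_i\subseteq A_k$, this pair is the image of $(d_i,d_k)$ under a linear map of $\mathbb R^{A_i}\times\mathbb R^{A_k}$ to itself. The map tends to the identity as $\eta\to0$. By Fact 1, for small $\eta$ its law is within $1/b$ of the law of $(d_i,d_k)$. One $\eta$ works for all the finitely many supports and values of $\omega$.

For small $\eta$, the vector $v$ is not parallel to $u_k$, so the $b$ values of $\omega_{ik}$ give different batches. By Fact 2, the overall success probability is at most $2/b+o(1)$.

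*(b)* By Hoeffding's inequality, all $|S_j|\ge N$ except with probability $me^{-\Omega(b)}=o(1)$. Condition on such sets, and fix a rational batch in general position in the interior of the cube. Choose $I_j\subseteq S_j$ of size $N$. The linear map
$$(D_{ji})_{i\in S_j}\longmapsto\Big(\sum_{i\in S_j}D_{ji}\bar x_i,\ (D_{ji})_{i\in S_j\setminus I_j}\Big)$$
is invertible and depends continuously on the batch. By Fact 1 and independence of the rows, the law of $G_0$ is continuous in the batch at this point. Take $b$ distinct rational batches close enough to it for all the finitely many supports, choose one uniformly, and apply Fact 2.

*(c)* Draw the inputs independently and uniformly from the cube. Since $m<b$, the matrix $D$ has a nontrivial kernel. Given $D$ and $G_0$, the input matrix is almost surely uniform on a slice of $[-1,1]^{n\times b}$ of positive dimension. This law has no atoms, so the $b!$ orderings of any estimate have total probability zero. ∎

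### B.5 Proof of Theorem 6.1

We begin with a standard estimate for a polynomial away from its roots.

**Lemma B.1.** *Let $s\le b$ and let $\rho_1,\dots,\rho_s$ satisfy (2). Let $\mu,\alpha_1,\dots,\alpha_s$ be real with $\max_i|\alpha_i|\ge1/\Lambda$, and put*
$$\Phi(\tau)=\mu+\sum_i\alpha_i\frac{\tau}{\tau+\rho_i}.$$
*For $0<\eta\le1$, the set of $\beta\in[-\ln\Lambda,\ln\Lambda]$ with $|\Phi(e^\beta)|<(\eta/(6\Lambda^4))^b$ has measure at most $2b\Lambda\eta$.*

*Proof.* The polynomial $\Pi(\tau)=\Phi(\tau)\prod_k(\tau+\rho_k)$ has degree at most $b$. For an index with $|\alpha_i|\ge1/\Lambda$,
$$|\Pi(-\rho_i)|=|\alpha_i|\,\rho_i\prod_{k\ne i}|\rho_k-\rho_i|\ge\Lambda^{-(s+1)}\ge\Lambda^{-2b}.$$
Let $\tau\in[1/\Lambda,\Lambda]$ have distance at least $\eta$ from every complex root $z$ of $\Pi$. For each root,
$$|-\rho_i-z|\le|\tau-z|+2\Lambda\le(3\Lambda/\eta)\,|\tau-z|.$$
Multiplying over the roots gives $|\Pi(\tau)|\ge(\eta/(3\Lambda))^b\Lambda^{-2b}$. Dividing by $\prod_k(\tau+\rho_k)\le(2\Lambda)^b$ gives $|\Phi(\tau)|\ge(\eta/(6\Lambda^4))^b$. The excluded values of $\tau$ have measure at most $2b\eta$, and the logarithm is $\Lambda$-Lipschitz on $[1/\Lambda,\Lambda]$. ∎

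The loss of example $i$, with label $l_i$, equals
$$\ln(1+e^{\phi_i+\beta})+\ln\sum_{r\ge2}e^{f_r(y_i)}-f_{l_i}(y_i)-\beta\,\mathbb 1[l_i=1].$$
Hence, for $i\in S_j$,
$$D_{ji}=\kappa_{ji}\frac{e^\beta}{e^\beta+\rho_i}+\mu_{ji},$$
where $S_j$, $\kappa_{ji}$, $\rho_i$ and $\mu_{ji}$ do not depend on $\beta$.

For a nonzero $c\in\mathbb Z^{S_j}$, the sum $\sum_ic_iD_{ji}$ has the form in Lemma B.1 with $\alpha_i=c_i\kappa_{ji}$. Condition (3) gives $\max_i|\alpha_i|\ge1/\Lambda$. Take
$$\eta=\frac{\delta}{2bm\Lambda(2H+1)^b},\qquad\gamma=\Big(\frac{\eta}{6\Lambda^4}\Big)^b.$$
Summing over $j$ and $c$ shows that every $(D_{ji})_{i\in S_j}$ is $(H,\gamma)$-generic for all $\beta$ outside a set of measure at most $\delta$. Moreover,
$$\log(2H/\gamma)=O\big(b^3\log(bK)+b\log(m\Lambda/\delta)\big).$$
Theorem 3.2 and Lemma 4.2, with $T=[b]$, complete the proof. ∎

### B.6 Proof of Corollary 6.2

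*Activations.* By rotational symmetry, a first-layer neuron is active on $x_i$ and inactive on $x_k$ with probability at least $\theta/(2\pi)$. Separation thus fails with probability at most $b^2e^{-m\theta/(2\pi)}\le\delta/4$. Every input has an active neuron in every hidden layer, except with probability $bd\,2^{-m}\le\delta/4$.

*Lower bounds.* Let $w$ be the parameter vector of a neuron, including its bias. Its fan-in is at most $m+n$. If $(u,\mu)$ is independent of $w$, the Gaussian density bound gives
$$\Pr\big(|\langle w,u\rangle-\mu|<\eta\|u\|_2\big)\le\eta\sqrt{m+n}. \tag{5}$$
Apply (5) with $\mu=0$ to every hidden neuron and each of the following vectors $u$:

1. the input to its layer for one example, with a $1$ appended;
2. the difference of these vectors for two examples;
3. in layers after the first, the derivative of the vector in item 1 with respect to some $Y_{ji}$.

Apply (5) also to the first output neuron with the vectors in items 2 and 3. There, let $\mu$ be the corresponding difference or derivative of $\ln\sum_{r\ge2}e^{f_r}$. These vectors have bias coordinate zero, so the events do not involve $\beta$. There are $\mathrm{poly}(b,m,d)$ events in total. For $\eta=\delta/\mathrm{poly}(b,m,n,d)$, none occurs except with probability $\delta/8$.

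Suppose that the layer inputs of two examples are at distance at least $\Delta$, where $\Delta\le1$. Choose a neuron active on the first example. Its two pre-activations satisfy $z\ge\eta$ and $|z-z'|\ge\eta\Delta$. Its outputs therefore differ by at least $\min(z,|z-z'|)\ge\eta\Delta$. Since $\|x_i-x_k\|_2\ge1/K$, induction gives
$$|\phi_i-\phi_k|\ge\eta^{d+1}/K.$$
The derivative vector in item 3 starts with norm $1$. An active neuron in each later layer preserves at least a fraction $\eta$ of its norm. Hence $|\kappa_{ji}|\ge\eta^d$.

*Upper bounds.* Let $v_\ell$ be the expected mean square of the outputs of hidden layer $\ell$ on a fixed example, with $v_0\le1$ for the input. The choice of variance gives $v_\ell\le v_{\ell-1}+1$. So $\beta$ and every $f_r(y_i)$ have second moment at most $2(d+2)$. By Markov's inequality, except with probability $\delta/8$, they are all bounded in absolute value by some $\Gamma=\mathrm{poly}(b,d,C,1/\delta)$. Then $|\phi_i|\le\Gamma':=2\Gamma+\ln C$, and
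$$|\rho_i-\rho_k|\ge e^{-\Gamma'}|\phi_i-\phi_k|.$$

Thus (2), (3) and $|\beta|\le\ln\Lambda$ hold with $\Lambda=Ke^{\Gamma'}\eta^{-(d+1)}$. The bias $\beta$ is independent of the other parameters and has density at most $\sqrt m$. Theorem 6.1, with $\delta/(4\sqrt m)$ in place of $\delta$, adds failure probability at most $\delta/4$. The failure probabilities sum to at most $\delta$. ∎

### B.7 Proof of Theorem 6.3

For $C=2$, the chain rule gives
$$G=\frac1K\sum_ir_i\,h_i\xi_i^\top,\qquad r_i=\frac{e^\beta}{e^\beta+\rho_i}-\mathbb 1[l_i=1].$$
The matrices $h_i\xi_i^\top$ are integral, with entries of absolute value at most $K^3$. Define $H'$ as $H$, with $K^3$ in place of $K$.

Apply Lemma B.1 with $\alpha_i=c_i$ and $\eta=\delta/(2b\Lambda(2H'+1)^b)$, and sum over $c$. Outside a set of $\beta$ of measure at most $\delta$, the vector $(r_i/K)_i$ is $(H',\gamma)$-generic with $\gamma=K^{-1}(\eta/(6\Lambda^4))^b$. Now apply Theorem 3.2 to $G$, viewed as one vector of length $mN$. At the stated precision, it returns
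$$\mathcal V=\operatorname{span}\{h_i\otimes\xi_i:i\in[b]\}.$$

Suppose first that the $\xi_i$ are linearly independent. The row spaces of the matrices in $\mathcal V$ span $V=V([b])$. By solving a rational linear system, we compute a basis of
$$\mathcal A=\{L\in\operatorname{End}(V):(\mathrm{id}\otimes L)\mathcal V\subseteq\mathcal V\}.$$
Let $L\in\mathcal A$, and write $L\xi_i=\sum_kL_{ki}\xi_k$. For each $i$ there are scalars $c_k$ with
$$\sum_kL_{ki}\,h_i\otimes\xi_k=\sum_kc_k\,h_k\otimes\xi_k.$$
Hence $L_{ki}h_i=c_kh_k$ for all $k$. Pairwise independence of the $h_i$ forces $L_{ki}=0$ for $k\ne i$. Conversely, every map that is diagonal in the basis $(\xi_i)$ lies in $\mathcal A$.

The common eigenspaces of $\mathcal A$ are therefore exactly the lines through the $\xi_i$. The elements of a rational basis of $\mathcal A$ have rational eigenvalues, which we find by factoring their characteristic polynomials in polynomial time [5]. Refining the eigenspace decomposition by one basis element at a time yields the $b$ lines. Scaling the last coordinate to $1$ gives the inputs.

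Suppose instead that the $h_i$ are linearly independent. Exchanging the two factors, the same argument yields the lines through the $h_i$. By their independence, $\{\xi:h_i\otimes\xi\in\mathcal V\}$ is the line through $\xi_i$. One more linear system for each $i$ recovers the batch. ∎
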